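# Risk Aversion Provably Accelerates REINFORCE: A Global Iteration Complexity Analysis

Claude

*Autonomous unpublished manuscript*

## Abstract

Risk-averse policy gradient methods were designed for safety, yet in experiments they sometimes also learn faster than risk-neutral ones. We prove that this speed-up can be superpolynomial. We study sampled tabular softmax REINFORCE with an exponential utility and exploring starts, with no regularizer, baseline or preconditioner. If every step earns a positive reward and risk aversion is strong enough, a geometric step size makes the update carry out dynamic programming. Its last iterate is then globally near-optimal after a number of iterations that is independent of the accuracy and of the number of states. With a constant alive bonus, it solves every horizon-$H$ problem in $6H+1$ iterations and polynomially many episodes. This iteration count is optimal for REINFORCE up to a logarithm. We also construct $S$-state problems that risk-averse REINFORCE solves with polynomially many episodes, while risk-neutral REINFORCE needs $\exp(S^{\Omega(1)})$, however its step sizes and batch sizes are adapted to past observations.

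## 1 Introduction

Reinforcement learning (RL) usually maximizes an expected return. Risk-sensitive RL also accounts for the spread of the return, classically through an exponential utility (Howard and Matheson 1972). Noorani and Baras (2021) brought this utility into REINFORCE (Williams 1992) by replacing the reward-to-go $R$ with $e^{\beta R}/\beta$.

Liu et al. (2024) observed that with $\beta<0$ this algorithm can converge faster than ordinary REINFORCE, and looked for an explanation. They bounded the time to reach a first-order stationary point (FOSP) and compared smoothness constants. That comparison does not settle the matter. Its hypothesis, $e^{|\beta|x}<|\beta|x$ for a cumulative reward $x$, cannot hold. Moreover, gradient norms change when an objective is rescaled, and two upper bounds do not rank two algorithms. This leaves the question: *Can risk aversion alone turn REINFORCE from an inefficient algorithm into an efficient one?*

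We show that it can. Table 1 places the result among earlier work.

| Reference | Type | Guarantee | Bound |
|---|---|---|---|
| Liu et al. (2024) | RS | FOSP | $O(\epsilon^{-2})$ iterations with exact gradients |
| Klein et al. (2024a) | RN | global | involves an uncontrolled constant |
| Li et al. (2023) | RN | lower bound | exponential, for exact gradients and a small constant step |
| Theorem 1 | RS | global | $O(H)$ sampled iterations at horizon $H$ |
| Theorem 2 | RN | lower bound | $\exp(S^{\Omega(1)})$ episodes, for adaptive steps and batches |

**Table 1: Unregularized policy gradient with all parameters trained together.** RN is risk-neutral and RS is risk-sensitive.

Our contributions are as follows.

- We prove a global last-iterate guarantee for sampled risk-averse REINFORCE in episodic problems, which may be stochastic and contain cycles (Theorem 1).
- We deduce polynomial sample complexity for every finite-horizon problem, with a nearly optimal number of iterations (Corollary 1 and Proposition 1).
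- We separate the two algorithms on the same problem, from the same initialization, measuring both by expected return (Theorem 2 and Corollary 2).

## 2 Related Work

### 2.1 Safe Reinforcement Learning

Policy gradient with exponential criteria was developed by Noorani and Baras (2021) and Noorani et al. (2022). Fei et al. (2020) showed that an exponential dependence on $|\beta|H$ is unavoidable when learning this criterion in general. Thoppe et al. (2026) study value-based methods. In bandits, Jiang et al. (2025) show that a risk-*seeking* update can raise the probability of the best action when the ordinary update lowers it. We instead study the full running time of a sampled risk-*averse* method.

### 2.2 Iteration Complexity and Convergence Analysis

Unregularized softmax policy gradient converges globally with exact gradients (Agarwal et al. 2021; Mei et al. 2020) and with samples (Klein et al. 2024a; Robertson et al. 2025). These results give no bound polynomial in the problem size. Li et al. (2023) proved an exponential lower bound for exact gradients and small constant steps. Our hard instance borrows their idea of a chain in which an action is suppressed while the states below it are learned. Sampling noise and arbitrary steps require a different construction and analysis.

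The polynomial guarantees in this literature change the update. They use a log barrier or natural gradients (Agarwal et al. 2021), or train one stage at a time. The latter methods are the closest to Theorem 1: policy search by dynamic programming (Bagnell et al. 2003) and dynamic policy gradient (Klein et al. 2024a,b). They are told the order of the stages. We show that exponential utility finds an order by itself, as in Dijkstra's (1959) algorithm. Large or geometrically growing steps have previously been linked to policy iteration (Bhandari and Russo 2021; Xiao 2022).

## 3 Preliminaries

### 3.1 Markov Decision Process (MDP)

An MDP has $S$ states, $A\ge2$ actions, a terminal state and a start distribution $\rho$. Each action produces a random reward in $[r_{\min},r_{\max}]$ and a random next state. Returns are undiscounted. Let $R(h)$ be the reward collected from step $h$ onward, and $R=R(0)$. Write $V^\pi(s)=\mathbb E^\pi[R\mid s]$ and $J(\pi)=\mathbb E_{s\sim\rho}V^\pi(s)$, with optima $V^*$ and $J^*$.

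**Assumption 1.** We have $r_{\min}>0$ and $\rho(s)\ge\rho_{\min}>0$ for all $s$. Under every policy, from every state-action pair, the expected episode length is at most $H$.

Fix a number $D\ge Hr_{\max}/r_{\min}$. An MDP has *horizon $H$* if its states form $H$ layers, each step moves to the next layer, and the last layer leads to termination.

### 3.2 Risk-Neutral REINFORCE Algorithm

We use $\pi_\theta(a|s)\propto e^{\theta(s,a)}$ and $\theta_0=0$, and write $\pi_t=\pi_{\theta_t}$. Iteration $t$ draws $N_t$ independent episodes from $\pi_t$ and sets

$$\theta_{t+1}=\theta_t+\frac{\eta_t}{N_t}\sum_{j=1}^{N_t}\sum_h\nabla_\theta\log\pi_t(a_h^j|s_h^j)\;\omega\big(R^j(h)\big),\qquad \eta_t>0.\tag{1}$$

Risk-neutral REINFORCE takes $\omega(R)=R$.

## 4 Risk-Sensitive REINFORCE Algorithm

Risk-averse REINFORCE takes $\omega(R)=e^{\beta R}/\beta$ with $\beta<0$, as in Liu et al. (2024). Define

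$$Z^\pi(s)=\mathbb E^\pi[e^{\beta R}\mid s],\qquad W^\pi(s,a)=\mathbb E^\pi[e^{\beta R}\mid s,a],\qquad V_\beta^\pi=\beta^{-1}\log Z^\pi,$$

with $Z^\pi=1$ at the terminal state. The Bellman operator for minimizing $Z^\pi$ contracts by the factor $e^{\beta r_{\min}}$. So one deterministic policy $\pi^*$ is optimal at every state. Its values are denoted $Z^*$, $W^*$ and $V_\beta^*$.

**Assumption 2 (Relative second moment).** Every deterministic policy $\mu$ with $Z^\mu\le2Z^*$ satisfies $\mathbb E^\mu[e^{2\beta R}\mid s,a]\le\chi\,W^\mu(s,a)^2$ for all $(s,a)$.

Some finite $\chi$ always works. If rewards and transitions are deterministic, then $\chi=1$ works. If the return from each state lies in an interval of length $H$, then $\chi=e^{|\beta|H}$ works.

## 5 Iteration Complexity Comparison

### 5.1 Risk-Sensitive REINFORCE Iteration Complexity

**Theorem 1.** *There is an absolute constant $C_0$ with the following property. Let Assumptions 1 and 2 hold, and let $\epsilon,\delta\in(0,1]$. Run risk-averse REINFORCE for $T=\lceil(k+2)D\rceil+1$ iterations with*

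$$N_t=N=\left\lceil\frac{C_0\,\chi S^3A^5D^2}{\rho_{\min}\epsilon^2\delta^2}\right\rceil,\qquad\eta_t=|\beta|\exp\!\Big(\frac{|\beta|r_{\min}(t+U)}{k+2}\Big),$$

*in any of these three settings.*

- *(a) The MDP is arbitrary and $|\beta|r_{\min}\ge80SA^2\delta^{-1}\log N$. Take $k=A$, and draw $U$ once, uniformly from $(0,1)$.*
- *(b) The MDP is deterministic, its rewards are integer multiples of $r_{\min}$, and $|\beta|r_{\min}\ge80A\log N$. Take $\chi=1$, $k=A$ and $U=\frac12$.*
- *(c) The MDP has horizon $H$ and rewards in $[r_{\min},r_{\min}+1]$, with $r_{\min}\ge1$ and $|\beta|r_{\min}\ge120\log N$. Take $\chi=e^{|\beta|H}$, $D=2H$, $k=1$ and $U=\frac12$.*

*Then, with probability at least $1-\delta$, we have $V_\beta^{\pi_T}(s)\ge V_\beta^*(s)-\epsilon/|\beta|$ for every $s$.*

The proof is in Appendix A. The update (1) omits the factor $e^{\beta(R-R(h))}$ that appears in the gradient of $\mathbb E[e^{\beta R}/\beta]$. The theorem holds with or without this factor.

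To see the mechanism, write $\eta_t\omega(R)=-e^{|\beta|(y_t-R)}$, where $y_t=r_{\min}(t+U)/(k+2)$. Returns below the rising level $y_t$ are heavily penalized, and returns above it are almost ignored. Every step earns at least $r_{\min}$, so a poor continuation is penalized before the action that leads to it. Actions are therefore removed in increasing order of their *optimal* values.

In deterministic MDPs, $V_\beta^*=V^*$. Since always $V^\pi\ge V_\beta^\pi$, the theorem then also bounds the loss in expected return. Stochastic finite-horizon problems can be handled as well.

**Corollary 1.** *Consider any horizon-$H$ MDP with rewards in $[0,1]$ and $\rho_{\min}>0$, and let $\epsilon\le1$. Set $\beta=-\epsilon/H^2$ and add a suitable constant of polynomial size to every reward. In $6H+1$ iterations and $\mathrm{poly}(S,A,H,1/\rho_{\min},1/\epsilon,1/\delta)$ episodes, risk-averse REINFORCE reaches $V^{\pi_T}\ge V^*-\epsilon$ with probability at least $1-\delta$.*

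*Proof.* The constant does not change differences between policy values. Hoeffding's lemma gives $V^\pi-\epsilon/8\le V_\beta^\pi\le V^\pi$. Apply Theorem 1(c) with accuracy $\epsilon^2/(2H^2)$, noting that $\chi\le e$. ∎

No utility function can do much better in iterations.

**Proposition 1.** *Fix $\omega$, a step-size sequence, a batch size $N$ and a constant $r$. There is a deterministic horizon-$H$ MDP with $2H$ states, two actions, uniform starts and rewards in $\{r,r+1\}$ such that, with probability at least $0.7$, we have $\max_s(V^*-V^{\pi_t})(s)\ge\frac12$ for all $t\le H/\lceil\log_2(10NH)\rceil-1$.*

### 5.2 Characterizing the Relative Performance

Theorem 1 uses large steps and batches, so the risk-neutral algorithm must be allowed the same freedom. An *admissible rule* chooses $\eta_t$ and $N_t$ before batch $t$ is drawn, with full knowledge of the MDP and of the past. In iterations with $\eta_t\le N_t/2$, it may also choose a baseline $b_t(s)\in[-10,10]$ to subtract from the returns.

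**Theorem 2.** *For every sufficiently large integer $L$ there is a two-action MDP $\mathcal M_L$ satisfying Assumption 1, with $r_{\max}\le7$ and with $S$, $H$, $1/r_{\min}$ and $1/\rho_{\min}$ polynomial in $L$, such that the following holds. Under every admissible rule, with probability at least $1-1/L$, every iterate that risk-neutral REINFORCE produces within $e^L$ episodes has $J(\pi_t)\le J^*-1$.*

**Corollary 2 (Separation).** *On $\mathcal M_L$, risk-averse REINFORCE with a suitable $|\beta|=\mathrm{poly}(L)$ uses $\mathrm{poly}(L)$ episodes and reaches $J(\pi_T)\ge J^*-e^{-L}$ with probability at least $1-1/L$.*

The proofs are in Appendices B–D.

Liu et al. (2024) also asked which values of $\beta$ give acceleration. Our conditions involve the product $|\beta|r_{\min}$. Some condition on the rewards is to be expected. If every reward-to-go is $0$ or $1$, then $e^{\beta R}/\beta$ is affine in $R$, and the two expected updates are proportional.

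## 6 Conclusions

Exponential utility changes the order in which REINFORCE learns. Together with positive rewards and a geometric step size, risk aversion yields a global guarantee that no admissible tuning of risk-neutral REINFORCE can match.

**Limitations and Future Work.** The results concern tabular policies, undiscounted episodes and exploring starts. The batches are large, and the exponent in $\exp(S^{\Omega(1)})$ is very small, so the separation is asymptotic. We do not claim that this mechanism explains experiments with neural networks and Adam. Small batches and shared parameters remain open.

## References

- Agarwal, Kakade, Lee, Mahajan (2021). On the theory of policy gradient methods. *JMLR*.
- Bagnell, Kakade, Ng, Schneider (2003). Policy search by dynamic programming. *NeurIPS*.
- Bhandari, Russo (2021). On the linear convergence of policy gradient methods for finite MDPs. arXiv:2007.11120.
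- Dijkstra (1959). A note on two problems in connexion with graphs. *Numer. Math.*
- Fei, Yang, Chen, Wang, Xie (2020). Risk-sensitive reinforcement learning: near-optimal risk-sample tradeoff in regret. *NeurIPS*.
- Howard, Matheson (1972). Risk-sensitive Markov decision processes. *Management Science*.
- Jiang et al. (2025). Risk-sensitive RL for alleviating exploration dilemmas in large language models. arXiv:2509.24261.
- Klein, Weissmann, Döring (2024a). Beyond stationarity: convergence analysis of stochastic softmax policy gradient methods. arXiv:2310.02671.
- Klein, Zhang, Başar, Weissmann, Döring (2024b). Structure matters: dynamic policy gradient. arXiv:2411.04913.
- Li, Wei, Chi, Chen (2023). Softmax policy gradient methods can take exponential time to converge. *Math. Program.*
- Liu, Gupta, Noorani, Tokekar (2024). Towards efficient risk-sensitive policy gradient: an iteration complexity analysis. arXiv:2403.08955.
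- Mei, Xiao, Szepesvári, Schuurmans (2020). On the global convergence rates of softmax policy gradient methods. *ICML*.
- Noorani, Baras (2021). Risk-sensitive REINFORCE. *IEEE CDC*.
- Noorani, Mavridis, Baras (2022). Risk-sensitive reinforcement learning with exponential criteria. arXiv:2212.09010.
- Robertson, Chu, Dai, Schuurmans, Szepesvári, Mei (2025). REINFORCE converges to optimal policies with any learning rate. *NeurIPS*.
- Rogozin (1961). An estimate for concentration functions. *Theory Probab. Appl.*
- Thoppe, Prashanth, Naskar, Bhat (2026). Reinforcement learning for exponential utility. arXiv:2605.08053.
- Williams (1992). Simple statistical gradient-following algorithms for connectionist reinforcement learning. *Machine Learning*.
- Witsenhausen (1975). On sequences of pairs of dependent random variables. *SIAM J. Appl. Math.*
- Xiao (2022). On the convergence rates of policy gradient methods. *JMLR*.

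# Appendix

The letters $C$ and $c$ denote positive absolute constants that may change from line to line.

## A Proof of Theorem 1

Put $\kappa=e^{|\beta|r_{\min}}$ and $\epsilon'=\epsilon/(2DS)$. By Jensen's inequality, $Z^\pi,W^\pi\ge\kappa^{-D}$.

**Lemma 1.** *If deterministic policies $\mu,\mu'$ satisfy $W^\mu(s,\mu'(s))\le e^{\epsilon'}Z^\mu(s)$ for all $s$, then $Z^{\mu'}\le e^{\epsilon'D}Z^\mu$.*

*Proof.* Under $\mu'$, the process $e^{-\epsilon'h}e^{\beta(r_0+\dots+r_{h-1})}Z^\mu(s_h)$, stopped at termination, is a supermartingale. An episode has at most $R/r_{\min}$ steps. With $\nu=\epsilon'/\log\kappa$, Jensen's inequality and Fatou's lemma give $(Z^{\mu'})^{1+\nu}\le\mathbb E^{\mu'}e^{(1+\nu)\beta R}\le Z^\mu$. Finally, $(Z^{\mu'})^{-\nu}\le\kappa^{D\nu}=e^{\epsilon'D}$. ∎

### A.1 Separation of scales

Let $g=\kappa^{1/(k+2)}$, $u_t=\eta_t/|\beta|=g^{t+U}$ and $w_t(s,a)=u_tW^*(s,a)$. The action $a$ is *due* at $s$ at the first $t\ge0$ with $w_t(s,a)>1$. All due times are at most $T-1$, because $W^*\ge g^{-(T-1)}$.

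Take $K=g^{\delta/(4SA)}$ in setting (a), and $K=g^{1/4}$ otherwise. Then $N^{10}\le K\le g\le K^N$. With probability at least $1-\delta/2$, no $w_t(s,a)$ with $t\in\mathbb Z$ lies in $[1/K,K]$:

- In (a), each pair $(s,a)$ violates this with probability $2\log K/\log g=\delta/(2SA)$.
- In (b), $W^*$ is an integer power of $g$.
- In (c), with $j$ steps remaining, $\kappa^jW^*\in[1/\chi,1]\subset[1/N,1]$. Hence all actions of a state are also due together.

Fix such a $U$. Each state has at most $k$ distinct due times, and

$$w_t<1/K\ \text{ before the due time},\qquad K<w_t<g/K\ \text{ at the due time}.\tag{2}$$

### A.2 The invariant

Let $t(s)$ be the last due time at $s$, which is that of $\pi^*(s)$. At time $t$, call $s$ *undecided* if $t\le t(s)$. Its *live* actions are those due at time $t$ or later, and we set $\mu_t(s)=\pi^*(s)$. A decided state has a single live action $\mu_t(s)$, which is chosen below in iteration $t(s)$.

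We maintain three properties, all true at $t=0$.

- **(I1)** $Z^{\mu_t}\le e^{\epsilon'Dn_t}Z^*$, where $n_t$ counts the decided states. In particular, $Z^{\mu_t}\le2Z^*$ and $W^{\mu_t}\le2W^*$.
- **(I2)** Each non-live logit is at least $\sqrt K-2t$ below the largest logit of its state.
- **(I3)** For live $a,b$ at an undecided $s$,
$$|\theta_t(s,a)-\theta_t(s,b)|\le\tfrac{4N}g\max\{w_t(s,a),w_t(s,b)\}+\zeta_t(s),$$
where $\zeta_0=0$ and $\zeta_t\le1/g$.

Since $T+2\le N$ and $\log g\le N\log K$, property (I2) bounds each non-live probability by $\varrho=g^{-T-2}$. Let $\tilde\pi$ be $\pi_t$ conditioned on the live actions. By coupling, we may draw the batch from $\tilde\pi$, at a cost of $NHA\varrho$ in probability. By (I3), live logits differ by at most $5N/K$. So each live action has $\tilde\pi$-probability at least $1/(2A)$.

### A.3 One batch

Fix $t$ and $s$, and suppress them. Let $X_a=\frac{u_t}N\sum e^{\beta R(h)}$, summed over the batch's visits to $(s,a)$, and let $\Sigma=\sum_aX_a$. The update is

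$$\theta_a^+=\theta_a-X_a+\pi_t(a|s)\Sigma.\tag{3}$$

A visit to an undecided state is *clean* if its episode visits no undecided state afterwards. For undecided $s$, split $X_a=X'_a+X''_a$ into clean and other visits. For live $a$, let $\bar W_a=\mathbb E[e^{\beta R};\text{ clean}\mid s,a]$. This quantity is the same under $\tilde\pi$ and $\mu_t$.

Let $\pi$ be either of these policies, and let $M$ be the maximum of $u_tZ^\pi$ over undecided states. Reaching the next undecided state earns at least $r_{\min}$, so $u_tW^\pi_a\le u_t\bar W_a+M/\kappa$. Also $u_t\bar W_a\le2w_a\le g/2$. Therefore

$$M\le g,\qquad 0\le u_t(W_a^\pi-\bar W_a)\le g/\kappa.\tag{4}$$

Let $d\in[\rho_{\min},H]$ be the expected number of visits to $s$ per episode. Then $m_a:=\mathbb EX'_a=u_td\,\tilde\pi(a|s)\bar W_a\le2Hw_a$. We require three events.

**(E1)** *The batch has at most $N^2$ steps. Every live action at an undecided state has $X'_a\le Nw_a$. The sum of $X''_a$ over all undecided states and actions is at most $Ng/\kappa$.*

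By (4) and Markov's inequality, this fails with probability at most $4HSA/N$.

**(E2)** *Every due action has $|X'_a-m_a|\le\epsilon'm_a/10$.*

For a due action, (2) and (4) give $\bar W_a\ge(1-1/K)W_a^{\mu_t}$. An episode has at most one clean visit. Assumption 2 therefore gives $\operatorname{Var}X'_a\le8A\chi m_a^2/(N\rho_{\min})$, and Chebyshev's inequality applies.

**(E3)** *Distinct due actions of a state have $|X'_a-X'_b|>\max(w_a,w_b)/(8N)$.*

We use the Kolmogorov–Rogozin inequality (Rogozin 1961). It states that if a random variable lies in each closed interval of length $l$ with probability at most $1-q$, then a sum of $N$ independent copies lies in each such interval with probability at most $C/\sqrt{Nq}$.

Put $q=\rho_{\min}/(32A\chi)$. Apply the Paley–Zygmund inequality to episodes that start at $(s,a)$. It shows that one episode contributes at least $w_a/(4N)$ to $X'_a-X'_b$ with probability at least $q$. Likewise, it contributes at most $-w_b/(4N)$ with probability at least $q$. Taking $l=\max(w_a,w_b)/(4N)$, each pair violates (E3) with probability at most $C/\sqrt{Nq}$.

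Each action is due only once. For large $C_0$, the total failure probability over the run is thus at most

$$T\Big(NHA\varrho+\frac{4HSA}N\Big)+\frac{800SA^2\chi}{N\rho_{\min}\epsilon'^2}+CSA^2\sqrt{\frac{A\chi}{N\rho_{\min}}}\le\frac\delta2.$$

### A.4 Preserving the invariant

At an undecided state, (E1) and (2) give $1+\Sigma\le3ANg/K\le g$. If no action is due there, they give $\Sigma\le1/(2T)$. Since $|\pi_t(a|s)-\pi_t(b|s)|\le|\theta_a-\theta_b|$, equations (3) and (I3) imply, for live $a,b$,

$$\big|(\theta_b^+-\theta_a^+)-(X_a-X_b)\big|\le N^{-2}\max(w_a,w_b)+(1+\Sigma)\zeta_t.\tag{5}$$

The last term is at most $1$.

*Property (I3).* By (5) and (E1), it holds with $\zeta_{t+1}=(1+\Sigma)\zeta_t+Ng/\kappa$. At most $k-1$ iterations before $t(s)$ have a due action. So $\zeta_t\le2g^{k-1}\cdot TNg/\kappa\le1/g$ for all $t\le t(s)$.

*Property (I2), for newly removed actions.* Let $b=\pi^*(s)$ if $t<t(s)$. If $t=t(s)$, all live actions are due. In that case let $b$ minimize $X'_b$ among them, and make $b$ the permanent live action.

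Every due $a\ne b$ satisfies $X_a-X_b\ge\max(w_a,w_b)/(9N)$. In the first case this holds because $X_a\ge0.9m_a\ge w_a/N$ and $X_b\le1$. In the second it follows from (E3) and (E1). By (5) and (2), $\theta_b^+-\theta_a^+\ge\sqrt K$.

*Property (I2), for previously removed actions.* At any state, $\Sigma\le Ng^T$ by (E1). So a non-live logit rises by at most $\varrho Ng^T\le1/(2A)$. The increments in (3) sum to zero, so the mean of the live logits falls by at most $1/2$. These logits started within $1/2$ of each other, so the largest logit falls by at most $1$. Each gap therefore shrinks by at most $2$.

*Property (I1).* At a newly decided state, $X'_b\le X'_{\pi^*(s)}$. Combine this with (E2), with $\bar W_b\ge(1-1/K)W_b^{\mu_t}$, and with the bound $e^{5N/K}$ on ratios of live probabilities. This gives $W^{\mu_t}(s,b)\le e^{\epsilon'}Z^{\mu_t}(s)$. Now apply Lemma 1.

At time $T$ all states are decided. Since $Z^*\ge g^{-(T-1)}$,

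$$Z^{\pi_T}\le Z^{\mu_T}+HA\varrho\le(e^{\epsilon/2}+\epsilon/2)Z^*\le e^\epsilon Z^*.$$

This proves the theorem for the update (1).

If the weight is $e^{\beta R(0)}$ instead, also require a clean visit to occur at $h=0$. Later visits carry an extra factor of at most $1/\kappa$. By (4), the total of the $X''_a$ still has mean at most $Hg/\kappa$. The proof then applies with $d=\rho(s)$. ∎

## B Proof of Proposition 1

Each layer has an *on* state and an *off* state. Draw independent uniform bits $b_1,\dots,b_H$. At the on state of layer $h$, action $b_h$ stays on. All other moves lead to off. Every step pays $r$, and action $b_H$ at the last on state pays an extra $1$.

Let $j=\lceil\log_2(10NH)\rceil$. Consider a modified run in which iteration $t$ withholds the extra reward from episodes starting in layers $h\le H-(t+1)j$. By induction, for $h\le H-tj$, the logits of $\pi_t$ at on state $h$ depend only on $b_1,\dots,b_{h-1}$ and the sampling randomness.

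Let $P_t$ be the probability that $\pi_t$ plays correctly at all on states with $H-(t+1)j<h\le H-tj$. Averaging over their bits from last to first gives $\mathbb EP_t=2^{-j}$. The true and modified runs therefore differ with probability at most $NH2^{-j}\le0.1$. Some $P_t$ exceeds $1/2$ with probability at most $0.2$. Outside these events, the first on state is $\frac12$-suboptimal throughout. Some fixed choice of bits does at least as well as this average. ∎

## C Proof of Theorem 2

The MDP is a chain that must be learned from the bottom up. While a *gate* is unlearned, it sends many episodes to the *traps* above it, where the optimal action still looks worse. Once the gate is learned this traffic stops, and the traps recover slowly. Noisy updates could restore the traffic, but they slow down the *delays* further up. Throughout, $L$ is sufficiently large.

### C.1 The MDP

The states $1,\dots,n$ form $L+1$ consecutive blocks. From bottom to top, each block consists of these groups:

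- one gate of size $m_1=L^{100}$;
- $4m_1$ traps, each of size $m_2=L^{100}m_1^2$;
- $4\Delta^{-25}$ delays, each of size $m_3=L^{100}\Delta^{-50}$.

Here $1/\Delta$ is twice the total number of gate and trap states. Thus $n$ is polynomial in $L$. Write $\mathcal G^+$ for the group just above $\mathcal G$.

Let $r_0=n^{-2}$ and $v_0=2$. Let $v_i-v_{i-1}$ equal $\Delta$ at gate and trap states, and $2r_0$ at delay states. Then $v_n<2.6$. There are two actions.

- **Go** pays $r_0$ and moves from $i$ to $i-1$. At state $1$ it terminates with reward $5+r_0$.
- **Stop** at a non-gate state terminates with reward $v_i$. At a gate state, with probability $\Delta/100$, it pays $r_0$ and *jumps* to a uniformly random trap state of the same block. Otherwise it terminates with reward $v_i-\Delta/4$.

An independent uniform sign $\pm1$ is added to every terminal reward. Each gate state has start probability $1/(4(L+1)m_1)\ge\Delta$. Every other state except $n$ has start probability $\rho_0=\Delta^7/n$. State $n$ receives the remainder, which is at least $1/2$.

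A *descent* is a part of an episode that begins at the start or after a jump, and ends at the next jump or at termination. Whatever the actions, the number of descents has a geometric tail with ratio at most $1/100$. So Assumption 1 holds with $H=2n$. All returns are at least $1$, and all values lie in $[2,6]$.

For the current policy, let $p(i)$ be the probability of go and $x(i)$ its log-odds. Let $Q(i)$ be the value of stop. Then $Q(i)=v_i$ at non-gate states, and $|Q(i)-v_i+\Delta/4|\le\Delta/20$ at gate states. With $V(0)=5$, put

$$e(i)=V(i)-v_i,\qquad G(i)=r_0+V(i-1)-Q(i).$$

The Bellman equation gives

$$e(i)\le p(i)\big[e(i-1)-(v_i-v_{i-1}-r_0)\big],\qquad e(i)\le3\prod_{j\le i}p(j),\qquad p(i)G(i)\ge e(i).\tag{6}$$

Call state $i$ *open* if $e(i-1)>0$, and *closed* otherwise. A group has the status of its lowest state. Let $\tau(\mathcal G)$ be the first time at which $\mathcal G$ is open. Three facts follow from (6).

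- **(F1)** All states above a closed state are closed. A closed state has $G<0$. A closed gate or trap state has $G\le-\Delta/2$.
- **(F2)** If $\mathcal G^+$ is open, at most $L$ states of $\mathcal G$ have $p\le3/4$. Indeed, the top state $i$ of $\mathcal G$ then satisfies $r_0\le e(i-1)\le3\prod_{j<i}p(j)$.
- **(F3)** If the second trap of a block is open, then $e(j)\ge0.9\Delta$ for every $j$ in or below its gate.

### C.2 One iteration

Define

$$\alpha_t=2\eta_t/N_t,\qquad\lambda_t=N_t\min(\alpha_t,1),\qquad q_t=N_t\min(\alpha_t,1)^2,$$

and the clocks $\Lambda_t=\sum_{t'<t}\lambda_{t'}$ and $\Xi_t=\sum_{t'<t}q_{t'}$. Note that $\Lambda_t$ is at most the number of episodes used.

Condition on the past and fix a state, with expected visit count $d$ per episode. Its log-odds change by $\xi=\alpha\sum_{j=1}^NY_j$, where the $Y_j$ are independent copies of

$$Y=\sum_{\text{visits}}(\mathbf 1\{\text{go}\}-p)\,(R(h)-b).$$

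Here $b$ is the baseline, which is $0$ when $\alpha>1$. We have

$$\mathbb EY=dp(1-p)G,\qquad\operatorname{Var}Y\ge dp(1-p),\qquad\mathbb E|Y|^l\le Cdp(1-p)\quad(l=1,2,4).\tag{7}$$

For the variance, condition on the path and use the terminal sign, together with the orthogonality of the martingale differences $\mathbf 1\{\text{go}\}-p$. For the moments, use $\mathbb E|\mathbf 1\{\text{go}\}-p|=2p(1-p)$ and the geometric tail of the number of descents after the first visit.

Let $z^-=\max(-z,0)$ and $\phi_0(z)=z^-+(z^-)^2$. Let $\phi(z)=\phi_0(z)$ for $z>-3L$, and $\phi(z)=L^{13}$ otherwise.

**Lemma 2.** *Suppose the state is closed, $p\le3/4$ and $-2L-1<z<0$. Then $\Gamma=\mathbb E\phi(z+\xi)-\phi(z)$ satisfies*

$$\Gamma\ge L^{-5}\min\{(\lambda|G|+q)dp,\ L^{10}\},\qquad\operatorname{Var}\phi(z+\xi)\le8L^{26}\Gamma.$$

*Proof.* Put $\psi=\mathbb E\min(\xi^2,1)$. We first derive consequences of two conditions, and then show that one of them always holds.

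*Mild condition:* $\mathbb E(\xi^-)^2\le CL^4\psi$. For every $y$,

$$\phi_0(z+y)\ge\phi_0(z)+\phi_0'(z)y+\tfrac14\min(y^2,1),\qquad\phi_0'(z)\in[-5L,-1].$$

Let $\xi'=\max(\xi,-L^6)$. Then $\phi(z+\xi)\ge\phi_0(z+\xi')$ and $\mathbb E\xi'\le\mathbb E\xi+L^{-6}\mathbb E(\xi^-)^2$. Since $\mathbb E\xi\le0$, we obtain $\Gamma\ge|\mathbb E\xi|+\psi/8$.

*Violent condition:* $\mathbb P(\xi\le-3L)\ge c\,\mathbb P(\xi\ne0)$. Since $\phi(z)\le5L^2$, we obtain $\Gamma\ge L^{12}\,\mathbb P(\xi\ne0)$.

Under either condition $\Gamma\ge\psi/8$. The variance bound then follows from $|\phi(z+\xi)-\phi(z)|\le L^{13}\min(|\xi|,1)$. Now let $\mu=Ndp$, and let $c_0$ be a small constant.

*Case 1: $\alpha\le1$ or $\mu\ge c_0$.* Put $\sigma^2=\mathbb E\xi^2\ge\alpha^2\mu/4$. By (7),

$$\mathbb E\xi^4\le C\sigma^4+C\alpha^4(\mu+\mu^2)\le C(\sigma^2+\sigma^4).$$

Cauchy–Schwarz gives $\sigma^4\le\psi(\sigma^2+\mathbb E\xi^4)$, so $\psi\ge c\sigma^2/(1+\sigma^2)$.

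If $\sigma\le L^2$, the mild condition holds, and $\Gamma\ge\alpha\mu|G|/4+c\alpha^2\mu/L^4$. If $\sigma>L^2$, then $\mathbb E\xi^4\le C\sigma^4$, so $\mathbb E\xi^-\ge\frac12\mathbb E|\xi|\ge c\sigma$. Paley–Zygmund gives $\mathbb P(\xi\le-3L)\ge c$. The violent condition then holds, and $\Gamma\ge cL^{12}$.

*Case 2: $\alpha>1$ and $\mu<c_0$.* There is no baseline. With probability at least $c\mu$, one episode visits the state once and goes, while the other episodes never go there and contribute at least $-1/8$ to $\sum_jY_j$. This uses Markov's inequality, since their negative terms have total expected size at most $C\mu$. On this event $\xi\ge1/8$, so $\psi\ge c\mu$.

Let $v=\min(1,Nd)$ and $w=\alpha p\max(1,Nd)$. Then $\mathbb P(\xi\ne0)\le v$ and $\mathbb E(\xi^-)^2\le Cvw^2$. With probability at least $1/2$, no episode goes at the state. Given this, the episodes visit it independently, each with probability at least $cd$, and each visit contributes at most $-\alpha p$. Hence $\mathbb P(\xi\le-c_1w)\ge cv$ for a constant $c_1>0$.

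If $c_1w\ge3L$, the violent condition holds. Otherwise $\psi\ge cvw^2/L^2$, and the mild condition holds. Either way $\Gamma\ge c\mu$, while $(\lambda|G|+q)dp\le6\mu$. ∎

The next lemma uses a tensorization argument like that for maximal correlation (Witsenhausen 1975).

**Lemma 3.** *Let $I$ be a set of states with $p\le3/4$. For $i\in I$, let $F_i$ be a function of $\xi(i)$ bounded by $L^{13}$. Then*

$$\operatorname{Var}\sum_{i\in I}F_i\le CL^2\sum_{i\in I}\operatorname{Var}F_i+Ne^{-L^2/5}.$$

*Proof.* An episode visits more than $L^2$ states of $I$ with probability at most $0.76^{L^2}\le e^{-L^2/4}$. Set all $Y(i)$ of such episodes to zero. This costs only a constant factor and the additive term.

Consider one episode and functions $h_i$ of $Y(i)$, normalized so that $h_i(0)=0$. At most $2L^2$ states have $\mathbb P(Y(i)\ne0)>1/2$, and we apply Cauchy–Schwarz to their sum. The other states satisfy $\mathbb Eh_i^2\le2\operatorname{Var}h_i$, and at most $L^2$ of their $h_i$ are nonzero at once. Together these give $\operatorname{Var}\sum h_i\le4L^2\sum\operatorname{Var}h_i$.

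Now reveal the episodes in turn. Given the earlier episodes, the $j$th Doob martingale difference of $F_i$ is a centered function of $Y_j(i)$. Apply the one-episode bound and sum over $j$. ∎

### C.3 Crossing a group

Stop the process at the first $t$ for which some $x_t(i)\le-2L$ or $N_0+\dots+N_t>e^L$. A time up to and including this one is *regular* if all $x_t(i)>-2L$.

Let $\mathcal F_t(\mathcal G)\le2$ be the expected number of descents per episode that meet $\mathcal G$. Define

$$B(\mathcal G)=\min_{i\in\mathcal G}\sum_{t<\tau(\mathcal G)}\big(\lambda_t|G_t(i)|+q_t\big)d_t(i).$$

**Lemma 4.** *The following hold with probability $1-O(L^{-2})$.*

*(i) At regular times $t\le\tau(\mathcal G)$, every group $\mathcal G$ has at least $|\mathcal G|/(5L^2)$ states with $p\le3/4$. In particular, a descent passes through it with probability at most $e^{-L}$.*

*(ii) In each block, at least half of the traps and half of the delays are good, in the following sense. If $\tau(\mathcal G^+)$ is regular, then*

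$$\sum_{\substack{\tau(\mathcal G)\le t<\tau(\mathcal G^+)\\ \mathcal G\text{ open at }t}}\lambda_t\mathcal F_t(\mathcal G)\ \ge\ L^{-21}\,|\mathcal G|\,(1+B(\mathcal G)).\tag{8}$$

*Proof.* Fix a group of size $m$ and a level $\ell\in\{0,\dots,2L\}$, and put $z=x+\ell-1$. A state of the group *enters* when it first has $z\le-1$. It is then *held* until it first has $z\ge0$. Let $\mathrm{Ent}_t$ count the states that have entered by time $t$, and $\mathrm{Held}_t$ those held at time $t$. Let $\mathrm{Lift}_t$ be the sum of $\min(\xi^+,1)$ over held states and over iterations before $t$ in which the group is open.

Sum the increments of $\phi(z)$ over held states. At a regular time, this sum telescopes to at most $5L^2\mathrm{Held}_t-2\mathrm{Ent}_t$. It never exceeds $mL^{13}$. The open iterations contribute at least $-5L^2\mathrm{Lift}_t$.

The closed iterations contribute $\sum\Gamma$ plus a martingale. Stop also when $\mathrm{Lift}\ge m$. Then $\mathbb E\sum\Gamma\le2mL^{13}$, so by Lemmas 2 and 3 the martingale has variance at most $L^{42}m$. By Doob's inequality, its absolute value stays at most $m^{3/4}$, except with probability $L^{42}/\sqrt m$.

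There are at most $4(L+1)\sqrt m/L^{50}$ groups of each size $m$. So with probability $1-O(L^{-6})$, for all groups, all levels and all regular $t$ with $\mathrm{Lift}_t<m$,

$$0\le\sum\Gamma\le5L^2(\mathrm{Held}_t+\mathrm{Lift}_t)-2\mathrm{Ent}_t+m^{3/4}.\tag{9}$$

For $\ell=0$ and $t\le\tau(\mathcal G)$, we have $\mathrm{Ent}_t=m$ and $\mathrm{Lift}_t=0$. Held states have $x<1$, and hence $p<3/4$. This proves (i), and also gives $\sum\Gamma\le5L^2m$.

For (ii), consider the at least $m/(5L^2)$ states still held at level $0$ at time $\tau(\mathcal G)$. By Lemma 2, at most $5m/L^3$ of them have $\sum_{t<\tau(\mathcal G)}(\lambda_t|G_t|+q_t)d_tp_t\ge L^{10}$. Each of the others has had $p<L^{10}/B(\mathcal G)$ at some time. Since $p\ge e^x/4$ when $x<1$, at least $m/L^3$ states have entered the level

$$\ell=\max\{0,\lfloor\log(B(\mathcal G)/(4L^{10}))\rfloor\}.$$

Regularity gives $\ell\le2L$, and we have $e^\ell\ge L^{-11}(1+B(\mathcal G))$. At time $\tau(\mathcal G^+)$, (F2) gives $\mathrm{Held}\le L$. So (9) forces $\mathrm{Lift}\ge m/(5L^5)$ at this level.

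Next, $\mathbb E\min(\xi^+,1)\le C\lambda dp$. For $\alpha\le1$ this follows from (7). For $\alpha>1$ it holds because $\xi>0$ requires a go action. Held states have $p\le e^{1-\ell}$, and a descent that meets the group visits at most four of them in expectation. So the conditional mean increment of $\mathrm{Lift}$ in an open iteration is at most $Ce^{-\ell}\lambda_t\mathcal F_t(\mathcal G)$.

By optional stopping and Markov's inequality, $\mathrm{Lift}$ reaches $m/(5L^5)$ while the sum of its conditional mean increments is at most $m/L^9$ with probability at most $5L^{-4}$. If this happens at no level, (8) follows. It happens at some level with probability $O(L^{-3})$. Markov's inequality for the number of such groups, and a union bound over blocks, give (ii). ∎

### C.4 Traffic from a learned gate

Call iteration $t$ *quiet* if $\alpha_t\le\Delta^3$.

**Lemma 5.** *With probability $1-e^{-\Omega(L)}$, the following hold within the first $e^L$ episodes.*

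*(i) Once $|x(i)|\ge2L$, the log-odds keep their sign and satisfy $|x(i)|\ge2L-1$.*

*(ii) If all iterations $t\in[t_0,t_1)$ are quiet and have $G_t(i)\ge\Delta/2$, then*

$$x_{t_1}(i)-x_{t_0}(i)\ge\frac\Delta4\sum_{t_0\le t<t_1}\lambda_td_t(i)p_t(i)(1-p_t(i))-\frac\Delta{100}.\tag{10}$$

*Proof.* With the stated probability, no episode has more than $L$ jumps, and no action of probability at most $e^{1-2L}$ is sampled. Suppose that $|x(i)|\ge2L-1$. Iterations without a baseline then cannot decrease $|x(i)|$. Those with a baseline have $\alpha\le1$, and change it by at most $CLe^{-L}$ in total. This proves (i).

Let $Y'$ be $Y$ set to zero on episodes with more than $L$ jumps. Then $|Y'|\le CL$. The geometric tail gives $\mathbb E|Y-Y'|\le C2^{-L}p(1-p)\le\Delta dp(1-p)/8$. Put $\Theta=L^2/\Delta$, and recall that $e^{-y}\le1-y+y^2$ for $|y|\le1$. In a quiet iteration with $G\ge\Delta/2$, (7) yields

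$$\mathbb Ee^{-\Theta\alpha Y'}\le\exp\big(-\Theta\alpha\Delta\,dp(1-p)/4\big).$$

By Ville's maximal inequality, for fixed $i$ and $t_0$, (10) fails for some $t_1$ with probability at most $e^{-L^2/100}$. Take a union bound over $i$ and $t_0$. ∎

Assume from now on the conclusions of Lemmas 4 and 5, and fix a block. An iteration is *leaky* if the block's second trap is open and some state of its gate has $1-p>\Delta^7$. It is *giant* if it is leaky and quiet and has $\lambda_t>\Delta^{-12}$.

**Lemma 6.** *Before any regular time $t$, at most $m_1$ iterations are giant. The sum of $\lambda$ over the other leaky iterations is at most $3\Delta^{-18}(1+\Xi_t)$.*

*Proof.* In a giant iteration, (F3) and (6) give $G\ge\Delta/2$ and $p\ge\Delta/4$ at every gate state. Also $d\ge\Delta$ there. By (10), a gate state with $1-p>\Delta^7$ gains at least $\Delta^{-2}/16-1\ge4L$ in log-odds. By Lemma 5(i), it never has $1-p>\Delta^7$ again. This proves the first claim.

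Consider a maximal run of quiet iterations before $t$, with first and last leaky iterations $t_0$ and $t_1$. We claim that throughout $[t_0,t_1]$, every $j$ in or below the gate has $e(j)\ge0.8\Delta$. By (6), this implies $G(j)\ge\Delta/2$ and $p(j)\ge\Delta/4$.

At $t_0$ we have $e(j)\ge0.9\Delta$ by (F3). Proceed by induction on time, using primes for the current time and no primes for $t_0$. By (10), $x'(j)\ge x(j)-\Delta/100$, so $p'-p\ge-(1-p')\Delta/100$. Also $0\le G(j)\le5$ and $|Q'(j)-Q(j)|\le\Delta/20$. Now

$$V'(j)-V(j)=p'\big(V'(j-1)-V(j-1)\big)+(p'-p)G(j)+(1-p')\big(Q'(j)-Q(j)\big).$$

The last two terms total at least $-(1-p')\Delta/10$. Induction on $j$ gives $V'(j)\ge V(j)-\Delta/10$, which proves the claim.

Choose a gate state with $1-p_{t_1}>\Delta^7$. By (10), it has $1-p\ge\Delta^7/2$ throughout $[t_0,t_1]$. Its log-odds rise by at most $3L$ over this interval. Applying (10) once more gives $\sum_{t_0\le t'<t_1}\lambda_{t'}\le\Delta^{-12}$. So the non-giant leaky iterations of the run contribute at most $2\Delta^{-12}$.

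Every non-quiet iteration has $q\ge\Delta^3\lambda\ge\Delta^6$. These iterations therefore contribute at most $\Delta^{-3}\Xi_t$, and there are at most $1+\Delta^{-6}\Xi_t$ quiet runs. Adding the contributions proves the second claim. ∎

### C.5 Each block multiplies the clock

Fix one of the first $L$ blocks, and suppose that the next block's gate first opens at a regular time. Let $\Lambda$ be the value of the first clock when this block's gate first opens. Let $\Lambda'$ be its increase from then until the next gate first opens. Let $\Xi$ be the value of the second clock when this block's first delay first opens.

*Delays.* Let $\mathcal G$ be a good delay other than the top one. Before $\tau(\mathcal G^+)$, a descent that meets $\mathcal G$ either starts in $\mathcal G\cup\mathcal G^+$ or passes through $\mathcal G^+$. No jump lands in these groups. Hence $\mathcal F_t(\mathcal G)\le2m_3\rho_0+2e^{-L}\le3m_3\rho_0$. Also $B(\mathcal G)\ge\rho_0\Xi$.

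By (8), crossing $\mathcal G$ advances the first clock by at least $L^{-22}(1+\Xi)$. There are at least $\Delta^{-25}$ such groups, with disjoint crossing intervals. Thus

$$\Lambda'\ge\Delta^{-25}L^{-22}(1+\Xi).\tag{11}$$

*Traps.* At least $2m_1-1$ traps other than the first are good. By Lemma 6, one of them, say $\mathcal G$, has no giant iteration in its crossing interval.

Before the gate first opens, some gate state has $1-p\ge1/4$ by Lemma 4(i). Its jumps give every trap state of the block $d\ge\Delta\cdot\frac14\cdot\frac\Delta{100}\cdot2\Delta$. By (F1), it follows that $B(\mathcal G)\ge\Delta^5\Lambda$.

During the crossing, in a non-leaky iteration with $\mathcal G$ open, we have

$$\mathcal F_t(\mathcal G)\le\Delta^7+2m_1\Delta^7+2e^{-L}\le\Delta^6.$$

The three terms count starts, jumps and descents through $\mathcal G^+$. Combining (8), Lemma 6 and (11),

$$\Delta^5\Lambda\le\Delta^6\Lambda'+6\Delta^{-18}(1+\Xi)\le2\Delta^6\Lambda'.$$

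Hence $\Lambda'\ge3\max(\Lambda,1)$. If the last gate opened at a regular time, the first clock would be at least $3^L$. This is impossible, because it is at most $e^L$.

So $e(n)\le0$ at all regular times, by (F1). If some $x(i)$ reaches $-2L$, then Lemma 5(i) and (6) give $e(n)\le3e^{1-2L}$ from then on. In both cases $V^{\pi_t}(n)\le3$, while $V^*(n)\ge5$. Since $\rho(n)\ge1/2$, we obtain $J(\pi_t)\le J^*-1$. The total failure probability is $O(L^{-2})\le1/L$. ∎

## D Proof of Corollary 2

In $\mathcal M_L$, always going maximizes the expected return, because its value is at least $5$ and $Q\le3$. Its return is at least $4$, so $Z^*\le e^{-4|\beta|}$. Stopping yields a return of at most $2$ with probability at least $0.49$. Hence every policy satisfies

$$Z^\pi(i)\ge0.49\,(1-p(i))\,e^{-2|\beta|}.\tag{12}$$

For $|\beta|\ge1$, always going is therefore the only deterministic policy with $Z^\mu\le2Z^*$. Under this policy, from any state-action pair, the smallest possible return has probability at least $0.49$. So Assumption 2 holds with $\chi=3$.

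Apply Theorem 1(a) with $\epsilon=1$, $\delta=1/L$, $D=14n^3$ and the smallest permitted $|\beta|$. Then $N$, $T$ and $|\beta|$ are polynomial in $L$, and $|\beta|\ge n$. The theorem gives $Z^{\pi_T}\le e^{1-4|\beta|}$. By (12), $1-p_T(i)\le6e^{-2|\beta|}$ for every $i$. Consequently $J^*-J(\pi_T)\le Cne^{-2|\beta|}\le e^{-L}$. ∎
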